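# The Price of a Shared Scale: Tight Iteration Bounds for Quantized Weight Differences in Smooth Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharded data parallel training must refresh each worker's replica of the model after every step. SDP4Bit does so by sending weight differences as $k$-bit integers, with one scale for each group of $G$ weights. For an $L$-smooth objective with initial gap $\Delta$, its analysis reaches mean squared gradient norm $\epsilon^2$ in $O((V+1/\delta)L\Delta/\epsilon^2)$ iterations. Here $V\ge1$ measures gradient noise and unbiased gradient compression, and $1/\delta=\Theta(1+G/4^k)$.

We determine how far this worst-case bound can be improved, provided $L\Delta/\epsilon^2$ exceeds an absolute constant. For SGD with SDP4Bit's weight quantizer and the best constant learning rate, the correct factor is $\Theta(V+\sqrt{V/\delta})$. Among all randomized methods that evaluate gradients only at a replica updated by adding such messages, the optimal factor in high dimension is
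$$\Theta\Big(V+\frac{\log G}{k+\log\log G}\Big).$$
The latter result follows from a characterization of the optimal complexity of every scale-invariant message format. It also gives the optimal order over all $k$-bit scalar codebooks.

## 1 Introduction

In sharded data parallelism, the high-precision weights of a model are divided among the workers, and gradients are computed on replicas. Keeping these replicas current takes a substantial share of the communication.

Jia et al. [1] reduce this cost in SDP4Bit. They quantize the difference between the weights and the replica to four bits, with one scale for every 2048 coordinates. Their convergence theorem treats the quantizer as an arbitrary compressor with contraction parameter $\delta$. For the quantizer they use, $1/\delta$ grows linearly with the group size.

This loss could come from the analysis, from the algorithm, or from the message format. Existing lower bounds use adversarial compressors, random sparsifiers, or limits on gradient bits (Section 6). *They do not say how many iterations are needed when weight differences must be sent as low-bit numbers with a shared scale.*

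We separate the three causes. Our contributions are the following.

- We find the worst-case complexity of SGD with SDP4Bit's weight quantizer and a constant learning rate, up to absolute constants. With exact gradients, the slowdown is $\delta^{-1/2}$ instead of $\delta^{-1}$.
- We prove matching upper and lower bounds for every scale-invariant message format, in terms of one geometric quantity that we call its *depth*. The lower bound allows any optimizer and any encoder. It assumes that gradients are evaluated only at the replica, and that the replica changes only by adding messages.
- We compute the depth of the integer format and of the best $k$-bit codebook, up to constants. In this model, no fixed bit width preserves the complexity of gradient descent for all group sizes.

| Method | Iterations, divided by $L\Delta/\epsilon^2$ | Reference |
|---|---|---|
| SDP4Bit, earlier analysis | $O(V+G/4^k)$ | [1] |
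| SDP4Bit, best constant learning rate | $\Theta(V+\sqrt{VG}/2^k)$ | Theorem 4.1 |
| Best method with the same messages | $\Theta\big(V+\frac{\log G}{k+\log\log G}\big)$ | Theorems 4.2, 4.3 |
| Best method and best $k$-bit codebook | $\Theta\big(V+\frac{\Lambda}{\log(2+\Lambda)}\big)$, $\Lambda=2^{-k}\log G$ | Theorems 4.2, 4.3 |

*Table 1: Worst-case complexity over smooth nonconvex objectives, gradient noise, unbiased gradient compressors and dimensions.*

## 2 Preliminaries

Logarithms are to base 2, unmarked norms are Euclidean, and all implied constants are absolute.

### 2.1 Weight Differences in Sharded Data Parallelism

Let $w_t\in\mathbb R^d$ be the main weights and $\tilde w_t$ the replica. The workers compute a stochastic gradient at $\tilde w_t$, and the optimizer receives a compressed version $\tilde g_t$. The method analyzed in [1, Algorithm 4] is
$$w_{t+1}=w_t-\eta\tilde g_t,\qquad \tilde w_{t+1}=\tilde w_t+\mathcal C(w_{t+1}-\tilde w_t). \tag{1}$$
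We take $w_0=\tilde w_0=0$ and call $e_t=w_t-\tilde w_t$ the *lag*. The compressor $\mathcal C$ is *$\delta$-approximate* if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$.

### 2.2 Quantization

The coordinates are partitioned into groups of size $G\ge2$.

**Definition 2.1 (Format).** A *format* is a set $\mathcal F\subseteq\mathbb R^G$ that spans $\mathbb R^G$ and is closed under multiplication by real numbers. A *message* is a vector whose restriction to each group lies in $\mathcal F$.

A codebook $C\subset\mathbb R$ with at least two elements defines the format $\mathcal F_C=\{sz:s\in\mathbb R,\ z\in C^G\}$. For $k\ge2$ and $q=2^{k-1}-1$, the codebook $\{-q,\dots,q\}$ gives the format $\mathrm{INT}k$. SDP4Bit encodes each group with the *absmax* quantizer
$$Q(v)_j=\frac{\|v\|_\infty}{q}\,\mathrm{round}\Big(\frac{qv_j}{\|v\|_\infty}\Big),\qquad Q(0)=0.$$
Ties are broken by one fixed rule in all coordinates.

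The best contraction parameter of $Q$ is given by
$$\frac1\delta=1+\frac{G-1}{4q^2}. \tag{2}$$
Indeed, let $\|v\|_\infty=1$. A largest coordinate is encoded exactly, and every other coordinate has error at most $\min\{|v_j|,1/(2q)\}$. The squared error $E$ therefore satisfies $E\le(G-1)/(4q^2)$ and $\|v\|^2\ge1+E$. Both are equalities at $v=(1,\frac1{2q},\dots,\frac1{2q})$.

## 3 Methodology

### 3.1 One Weight Difference in Several Messages

The parameter $\delta$ measures what a single message achieves. A replica accumulates messages, so we consider their sums. Let $\mathcal F_m$ be the set of sums of $m$ elements of $\mathcal F$, with $\mathcal F_0=\{0\}$.

**Definition 3.1 (Depth).** The *depth* $\mu(\mathcal F)$ is the least $m$ such that every nonzero $v\in\mathbb R^G$ has some $y\in\mathcal F_m$ with $\|v-y\|<\frac12\|v\|$.

We have $1\le\mu\le G$. By compactness, finitely many $y$ serve the whole unit sphere. Hence there is a measurable map $\mathcal C:\mathbb R^G\to\mathcal F_\mu$ with $\|v-\mathcal C(v)\|\le\frac12\|v\|$, which we apply group by group.

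> **Algorithm 1: SGD with multi-message weight differences.** Each round takes $2\mu$ iterations.
>
> 1. For $\mu$ iterations, send zero and collect gradients at the current replica $\tilde w$. Let $\hat g$ be their average.
> 2. Set $w\leftarrow w-\eta\hat g$, and write $\mathcal C(w-\tilde w)$ as a sum of $\mu$ messages.
> 3. Send these messages in the next $\mu$ iterations, ignoring the gradients received meanwhile.
>
> Output the replica at the start of a uniformly random round.

### 3.2 Hadamard Scales

Applying $Q$ to the residual $m$ times leaves relative error at most $\sqrt G(2q)^{-m}$. Thus $\mu(\mathrm{INT}k)=O(1+\log G/k)$. One can do better by letting the messages cancel each other. We choose the *sequence of scales* to be the Walsh–Hadamard transform of a rapidly growing sequence.

Let $m$ be a power of two, and index the messages by $\omega\in\{\pm1\}^{\log m}$. List the subsets $S_1,\dots,S_m$ of $\{1,\dots,\log m\}$ in order of nondecreasing size, and put $\chi_i(\omega)=\prod_{a\in S_i}\omega_a$. Define
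$$N_i=q2^{|S_i|},\qquad b_1=1,\qquad b_{i+1}=4N_ib_i,\qquad s_\omega=\frac1m\sum_{i=1}^m2^{|S_i|}b_i\chi_i(\omega). \tag{3}$$

To encode $x\in[b_i,b_{i+1})$, let $j=\min\{N_i,\lfloor x/b_i\rfloor\}$. Choose a function $y:\{\pm1\}^{S_i}\to\{0,\dots,q\}$ whose values sum to $j$, and send the integers
$$z_\omega=\chi_i(\omega)\,y(\omega_{S_i}). \tag{4}$$

Lemma A.2 shows that $\sum_\omega s_\omega z_\omega$ has relative error at most $5/6$ for every $x\in[1,(4q\sqrt m)^m)$. The factor $\sqrt m$ in this range produces the term $\log\log G$ in our bounds.

## 4 Theoretical Analysis

### 4.1 Counterexample for Absmax Weight Differences

Gradient descent on a convex quadratic of curvature $\lambda$ converges whenever $0<\eta\lambda<2$. With absmax weight differences it can diverge when $\eta\lambda$ is of order $\sqrt\delta$. One large coordinate sets the scale, while many small coordinates wait and then jump together.

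**Counterexample 4.1.** Let $400q^2\le n\le G-1$. Write $x$ for the first coordinate of a group, and $Y$ for the sum of the next $n$ coordinates divided by $\sqrt n$. For $c\neq0$, consider the convex $\lambda$-smooth function
$$f=\tfrac\lambda4(x+Y-c)^2.$$
Run (1) with $\mathcal C=Q$, exact gradients and $\eta\lambda=8q/\sqrt n$. Then $\|\nabla f(\tilde w_t)\|\ge\frac27\|\nabla f(0)\|$ for all $t$, and $\|\nabla f(\tilde w_t)\|\to\infty$.

*Proof.* Put $\alpha=\eta\lambda/2$, $\beta=\alpha\sqrt n/q$ and $R=\tilde x+\tilde Y-c$. The gradient norm at the replica is proportional to $|R|$, and the $n$ coordinates remain equal to each other.

Suppose that $x=\tilde x$ and $Y-\tilde Y=-\theta R$, as holds initially with $\theta=0$. The vector to be quantized has one coordinate $-\alpha R$ and $n$ coordinates $-(\theta+\alpha)R/\sqrt n$. If $|\theta+\alpha|\le q\beta$, the first coordinate sets the scale and is encoded exactly. The next state then satisfies
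$$R'=(1-\alpha-j\beta)R,\qquad \theta'=\frac{\theta+\alpha-j\beta}{1-\alpha-j\beta}, \tag{5}$$
where $j$ is an integer nearest to $(\theta+\alpha)/\beta$.

Here $\beta=4$ and $\alpha\le1/5$. If $0\le\theta\le5/2$, then (5) applies and $j\in\{0,1\}$.

- If $j=0$, then $\theta+\alpha\le2$. Hence $\theta+\alpha\le\theta'\le5/2$, and $(1+\theta)|R|$ is unchanged.
- If $j=1$, then $2\le\theta+\alpha\le2.7$. Hence $0\le\theta'\le2/3$, and $(1+\theta)|R|$ is multiplied by $(7-\theta)/(1+\theta)\ge9/7$.

So $\theta$ stays in $[0,5/2]$ and $|R_t|\ge\frac27|R_0|$. The first case raises $\theta$ by at least $\alpha$, so the second case occurs infinitely often. ∎

### 4.2 Convergence Analysis

We use the assumptions of [1].

**Assumption 4.1.** The function $f$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2.** The stochastic gradient $g$ at a point $w$ is unbiased, with $\mathbb E\|g-\nabla f(w)\|^2\le\rho\|\nabla f(w)\|^2+\sigma^2$. The optimizer receives $\tilde g=\mathcal U(g)$, where $\mathbb E\,\mathcal U(v)=v$ and $\mathbb E\|\mathcal U(v)-v\|^2\le\kappa\|v\|^2$ for all $v$. Both use fresh randomness at each iteration.

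An *instance* consists of a dimension divisible by $G$, a function, a stochastic gradient and a compressor $\mathcal U$ satisfying these assumptions. Methods may depend on the dimension and on all the parameters. Put
$$V=(1+\kappa)\big(1+\rho+\sigma^2/\epsilon^2\big).$$
In this notation, [1, Theorem 4.1] gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\tilde w_t)\|^2\le\epsilon^2 \tag{6}$$
with $T=O((V+1/\delta)L\Delta/\epsilon^2)$. Our theorems are proved in Appendix A.

**Theorem 4.1 (Tight bound for absmax).** *Let $L\Delta\ge40\epsilon^2$, and let $\delta$ be given by (2). The least $T$ for which some constant learning rate makes (1), with $\mathcal C=Q$, satisfy (6) on every instance is*
$$\Theta\Big(\big(V+\sqrt{V/\delta}\big)\frac{L\Delta}{\epsilon^2}\Big).$$
*Explicitly, with $r=\sqrt{G-1}/(2q-1)$, it suffices to take $\eta=1/(L(V+2r\sqrt V))$ and $T\ge2\Delta/(\eta\epsilon^2)$. The lower bound holds for convex functions in dimension $2G$.*

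**Remark 4.1.** The bound of [1] therefore has the right order when $V\ge1/\delta$. For smaller $V$, it is loose by a factor of order $1/\sqrt{\delta V}$.

### 4.3 Limits of a Message Format

We now keep only the way in which workers use their messages.

**Definition 4.1 ($\mathcal F$-method).** An $\mathcal F$-method starts at $\tilde w_0=0$. At iteration $t$ it observes $\tilde g_t$, computed at $\tilde w_t$, and adds one message to obtain $\tilde w_{t+1}$. After $T$ iterations it outputs any point $\hat w\in\mathbb R^d$. Messages and output are arbitrary measurable functions of the observations so far and a random seed.

This definition permits momentum, adaptive learning rates, stochastic rounding, clipping and any rule for choosing scales. It excludes local steps and additional weight buffers at the workers.

**Theorem 4.2 (Depth determines complexity).** *Let $L\Delta/\epsilon^2$ exceed a sufficiently large absolute constant. For every format $\mathcal F$, the least $T$ for which some $\mathcal F$-method achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on every instance is*
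$$\Theta\Big(\big(V+\mu(\mathcal F)\big)\frac{L\Delta}{\epsilon^2}\Big).$$
*Algorithm 1 attains this bound. The lower bound uses nonconvex functions in dimension $O(GT(L\Delta/\epsilon^2)^2)$.*

**Theorem 4.3 (Depth of low-bit formats).** *For all $k,G\ge2$, with $\Lambda=2^{-k}\log G$,*
$$\mu(\mathrm{INT}k)=\Theta\Big(1+\frac{\log G}{k+\log\log G}\Big),\qquad \min_{2\le|C|\le2^k}\mu(\mathcal F_C)=\Theta\Big(1+\frac{\Lambda}{\log(2+\Lambda)}\Big).$$

With exact gradients, the integer format thus keeps the complexity of gradient descent precisely when $k=\Omega(\log G)$. For the best codebook, $k\ge\log\log G-O(1)$ is necessary and sufficient.

**Remark 4.2.** Every $\delta'$-approximate compressor with values in $\mathrm{INT}k$ has $1/\delta'=\Omega(\log G/k)$ (Appendix A.4). For fixed $k$ and $V$ and growing $G$, no choice of quantizer in [1, Theorem 4.1] therefore yields the optimal bound.

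**Remark 4.3.** SDP4Bit smooths its gradients with a Hadamard transform of block size $B=32$. Suppose the workers also apply such a transform to each weight message, where $B$ is a power of two dividing $G$. Allow sign flips and within-group permutations that change at every iteration. On each group, the increment is still a real multiple of an integer vector with entries bounded by $qB$. The lower bound thus holds with $k+\log B$ in place of $k$. A fixed orthogonal transform of the whole group leaves the depth unchanged. Our bound gives no obstruction to a fresh random rotation of the whole group.

## 5 Evaluation

We evaluate the bounds at the parameters of [1], namely $k=4$ and $G=2048$, with exact gradients. These are calculations rather than training experiments.

**Safe learning rates.** Here $1/\delta\approx11.44$, and the condition in [1] is $\eta L\le\delta/20\approx0.0044$. We have $r<3.49$, so Lemma A.1 gives (6) for all large $T$ whenever $0<\eta L\le1/4$. Part of this gain comes from better constants.

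**An exact cycle.** In (5), take $q=7$, $n=33^2$ and $\alpha=0.35$, so that $\beta=1.65$. The first step has $j=0$ and gives $\theta=7/13$. Every later step has $j=1$, with $R'=-R$ and $\theta'=1.3-\theta$. The method therefore cycles forever on a convex quadratic at $\eta L=0.7$.

**Depth.** Two absmax messages leave relative error at most $\sqrt{2048}/196<1/2$, so the depth is at most 2. The growth in Theorem 4.3 is an asymptotic limit and is mild at these parameters.

## 6 Related Work

The closest work is SDP4Bit [1]. Recursion (1) is also the EF21-P mechanism of Gruntkowska, Tyurin and Richtárik [2], and our descent lemma follows the perturbed-iterate analysis of error feedback [3]. Sahu et al. [4] argued, for sparsifiers, that accumulated error is more informative than one-step contraction. The sensitivity of absmax scaling to outliers is well known in post-training quantization [5].

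Huang et al. [6] and He et al. [7] prove lower bounds in which the compressor is chosen adversarially from a class. Tyurin [8, 9] treats random or predetermined sparsifiers. His models allow local computation, which ours does not. Other bounds restrict the number of bits in each gradient [10, 11]. In Theorem 4.2 the weight format is prescribed and the method chooses its encoder. We know of no earlier tight iteration bound for a low-bit format in this setting.

Our hard function is a radial variant of the chain of Carmon et al. [12], and its Bernoulli oracle follows Arjevani et al. [13].

The scalar ideas behind Theorem 4.3 have older sources. A lemma of Goemans bounds the length of a halving sequence of $\{-1,0,1\}$-combinations of $m$ reals by $O(m\log m)$, and its tightness is credited to Goldmann; see [14, 15]. Construction (3) is in the style of Lindström's detecting matrices [16] and Håstad's threshold gates with large weights [17]. Counting subset sums is standard for dissociated sets [18]. We prove the versions that we need, which track the codebook and cover a whole interval.

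## 7 Conclusion

With exact gradients and a fixed bit width, the slowdown in SDP4Bit's guarantee is linear in the group size $G$. Its true worst-case order at a constant learning rate is $\sqrt G$. The best method using the same messages has slowdown of order $\log G/\log\log G$. We leave open the optimal cost of a format for convex objectives, and its cost when workers keep additional buffers.

## References

[1] J. Jia, C. Xie, H. Lu, et al. SDP4Bit: Toward 4-bit communication quantization in sharded data parallelism for LLM training. NeurIPS, 2024. arXiv:2410.15526.

[2] K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. arXiv:2209.15218.

[3] S. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. JMLR, 2020.

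[4] A. Sahu, A. Dutta, A. Abdelmoniem, T. Banerjee, M. Canini, P. Kalnis. Rethinking gradient sparsification as total error minimization. NeurIPS, 2021.

[5] E. Jokar. Transforms for LLM quantization: The great inversion and format co-design. arXiv:2608.25188.

[6] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

[7] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

[8] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[9] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[10] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

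[11] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? arXiv:2104.00979.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[14] T. Radzik. Fractional combinatorial optimization. Handbook of Combinatorial Optimization, 1998.

[15] M. Goemans, S. Gupta, P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. IPCO, 2017.

[16] B. Lindström. On a combinatorial problem in number theory. Canadian Mathematical Bulletin, 1965.

[17] J. Håstad. On the size of weights for threshold gates. SIAM Journal on Discrete Mathematics, 1994.

[18] V. Lev, R. Yuster. On the size of dissociated bases. Electronic Journal of Combinatorics, 2011.

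## Appendix A: Proofs

### A.1 Upper Bounds in Theorems 4.1 and 4.2

**Lemma A.1.** *Let Assumption 4.1 hold. Let $w_0=0$ and $w_{t+1}=w_t-\eta\hat g_t$ with $\eta>0$, and let $\tilde w_t$ be determined by the past. Suppose that, conditionally on the past,*
$$\mathbb E\hat g_t=\nabla f(\tilde w_t),\qquad \mathbb E\|\hat g_t\|^2\le W_1\|\nabla f(\tilde w_t)\|^2+W_2\epsilon^2,$$
*where $W_1,W_2\ge0$. Suppose also that, on every sample path and for every $T$,*
$$\sum_{t\le T}\|w_t-\tilde w_t\|^2\le r^2\eta^2\sum_{t<T}\|\hat g_t\|^2. \tag{7}$$
*Put $W=W_1+W_2$ and $\gamma=1-\eta L(W/2+r\sqrt W)$. If $\gamma>0$ and $T\ge\Delta/(\gamma\eta\epsilon^2)$, then (6) holds.*

*Proof.* Let $A=\sum_{t<T}\mathbb E\|\nabla f(\tilde w_t)\|^2$ and $S=\sum_{t<T}\mathbb E\|\hat g_t\|^2$. Both are finite by induction. Smoothness gives
$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\eta\,\mathbb E\|\nabla f(\tilde w_t)\|^2+\eta L\,\mathbb E\big[\|e_t\|\,\|\nabla f(\tilde w_t)\|\big]+\tfrac{L\eta^2}2\,\mathbb E\|\hat g_t\|^2.$$
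Summing, and using Cauchy–Schwarz and (7), we obtain
$$\eta A\le\Delta+L\eta^2\big(r\sqrt{AS}+S/2\big).$$
If $A>T\epsilon^2$, then $S\le WA$, and so $\gamma\eta A\le\Delta$. This contradicts the choice of $T$. ∎

We verify (7) using the following fact. If $x_0=0$ and $0\le x_{t+1}\le c(x_t+y_t)$ with $0<c<1$, then the triangle inequality in $\ell_2$ gives
$$\sum_{t\le T}x_t^2\le\Big(\frac c{1-c}\Big)^2\sum_{t<T}y_t^2. \tag{8}$$

**Theorem 4.1.** On each group, rounding to nearest gives
$$\|e_{t+1}\|_\infty\le\tfrac1{2q}\big(\|e_t\|_\infty+\eta\|\tilde g_t\|\big).$$
One coordinate of the lag in each group is zero, so $\|e_t\|^2\le(G-1)\|e_t\|_\infty^2$ on that group. Applying (8) and summing over groups proves (7) with $r=\sqrt{G-1}/(2q-1)\le2/\sqrt\delta$.

By Assumption 4.2,
$$\mathbb E\|\tilde g\|^2\le(1+\kappa)\big((1+\rho)\|\nabla f\|^2+\sigma^2\big).$$
Thus Lemma A.1 applies with $W=V$, and the stated learning rate gives $\gamma=1/2$. ∎

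**Theorem 4.2.** Index Algorithm 1 by rounds. Then $\|e_{t+1}\|\le\frac12(\|e_t\|+\eta\|\hat g_t\|)$, so (7) holds with $r=1$. Averaging $\mu$ independent gradients allows $W=1+V/\mu$. The choice $\eta=1/(3LW)$ gives $\gamma\ge1/2$. Hence $\lceil6WL\Delta/\epsilon^2\rceil$ rounds suffice, which is at most $14(\mu+V)L\Delta/\epsilon^2$ iterations. ∎

### A.2 Lower Bound in Theorem 4.1

Suppose that $\eta>0$ and $T$ satisfy (6) on all convex instances in dimension $2G$. Put
$$a=2\epsilon,\qquad V'=(1+\kappa)(1+\rho+\sigma^2/a^2)\ge\max\{1,V/4\},$$
and write $s(w)=(\rho\|\nabla f(w)\|^2+\sigma^2)^{1/2}$. All signs $\pm$ below are independent and uniform. Steps 1 and 2 use only one coordinate $x$, so $Q$ is exact in those steps.

**Step 1: $T>\Delta/(8\eta\epsilon^2)$.** Take a Huber function with curvature $L$ and maximal slope $a$, translated to have initial gap $\Delta$. Use exact gradients. The slope has magnitude $a$ until the gap falls to $a^2/(2L)\le\Delta/2$, and until then each step lowers $f$ by $\eta a^2$. If $T\eta a^2\le\Delta/2$, all $T$ gradients have norm $a$, contradicting (6).

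**Step 2: $\eta L<2/V'\le\min\{2,8/V\}$.** Take
$$f=\tfrac L2(x-a/L)^2,\qquad g=f'\pm s(w),\qquad \mathcal U(g)=(1\pm\sqrt\kappa)g.$$
With $\alpha=\eta L$, the quantities $A_t=\mathbb Ef'(x_t)^2$ satisfy $A_0=a^2$ and
$$A_{t+1}=\big(1-2\alpha+\alpha^2(1+\kappa)(1+\rho)\big)A_t+\alpha^2(1+\kappa)\sigma^2.$$
The coefficient of $A_t$ is nonnegative. So $A_t\ge a^2$ implies $A_{t+1}\ge(1-2\alpha+\alpha^2V')a^2$. If $\alpha\ge2/V'$, then $A_t\ge a^2$ for all $t$, contradicting (6).

**Step 3: if $V\ge8$, then $\eta L<8q/\sqrt{(G-1)V}$.** Suppose otherwise. Let $n=G-1$, define $Y$ in the first group as in Counterexample 4.1, and put
$$H=\frac{2a}L,\qquad f=\frac L2\Big(Y-\frac H2\Big)^2,\qquad \nu=\frac{qH}{\eta\sqrt n}.$$
The initial gap is $a^2/(2L)\le\Delta$. Since $V'\ge2$,
$$\nu^2\le\frac{a^2V}{16}\le\frac{(V'-1)a^2}2=\frac{(\rho a^2+\sigma^2)+\kappa\big((1+\rho)a^2+\sigma^2\big)}2.$$
So one of the following two choices is available.

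- If $\nu^2\le\rho a^2+\sigma^2$, the stochastic gradient adds $\pm\min\{\nu,s(w)\}$ to coordinate 1, and $\mathcal U$ is the identity.
- If $\nu^2\le\kappa((1+\rho)a^2+\sigma^2)$, the stochastic gradient adds $\pm s(w)$ to a coordinate of the second group. Then $\mathcal U$ adds $\pm\min\{\nu,\sqrt\kappa\|g\|\}$ to coordinate 1.

Both choices satisfy Assumption 4.2. Whenever $\|\nabla f\|=a$, the only noise in the first group is $\pm\nu$ in coordinate 1.

The other $n$ coordinates of that group remain equal. We show by induction that coordinate 1 has no lag, $\tilde Y\in\{0,H\}$, and $|Y-\tilde Y|\le H/2$.

Suppose $\tilde Y=0$. Step 2 gives $\eta L<1$, so the update increases $Y$ by $\eta a\in(0,H/2)$. The difference $Y-\tilde Y$ to be quantized thus lies in $(-H/2,H)$. Each of its $n$ coordinates has magnitude below $H/\sqrt n=\eta\nu/q$. Coordinate 1 therefore sets the scale, and the grid spacing for $Y$ is $H$. Hence $\tilde Y$ moves by $0$ or $H$, and the new lag in $Y$ is at most $H/2$ in magnitude. The case $\tilde Y=H$ is symmetric.

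It follows that $\|\nabla f(\tilde w_t)\|=a$ for all $t$, contradicting (6).

**Step 4: if $G-1\ge400q^2$, then $\eta L<8q/\sqrt{G-1}$.** Suppose otherwise, and set
$$n=\max\Big\{400q^2,\Big\lceil\Big(\frac{8q}{\eta L}\Big)^2\Big\rceil\Big\}\le G-1,\qquad \lambda=\frac{8q}{\eta\sqrt n}.$$
Since $\eta L<2$, we have $L/5\le\lambda\le L$. In Counterexample 4.1, choose $c$ so that $\|\nabla f(0)\|=4\epsilon$. The initial gap is $8\epsilon^2/\lambda\le\Delta$. Every gradient has norm at least $8\epsilon/7$, contradicting (6).

**Combining the steps.** By (2),
$$\sqrt{V/\delta}\le\sqrt V+\frac{\sqrt{(G-1)V}}{2q}.$$
Step 2 gives $V=O(1/(\eta L))$. The last term in the display is $O(V)$ if $G-1<400q^2$. Otherwise it is $O(1/(\eta L))$, by Step 3 when $V\ge8$ and by Step 4 when $V<8$. Thus $1/(\eta L)=\Omega(V+\sqrt{V/\delta})$, and Step 1 completes the proof. ∎

### A.3 Lower Bound in Theorem 4.2

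Fix a method with $T$ iterations. Let $\mu=\mu(\mathcal F)$ and $\tau=\lceil\mu/2\rceil$. By minimality of $\mu$, some unit vector $p\in\mathbb R^G$ has distance at least $1/2$ from $\mathcal F_{\mu-1}\supseteq\mathcal F_{2\tau-2}$.

**Targets.** We use $K$ blocks, each consisting of $N=4K(T+1)$ groups, where $K$ is chosen below. Let $p_i\in\mathbb R^{NG}$ equal $p$ on group $i$ and zero elsewhere. Call $p_i$ *accessible* from $z\in\mathbb R^{NG}$ if adding at most $\tau-1$ messages can bring $z$ to distance less than $1/4$ from $p_i$.

*At most one target is accessible from any point.* Indeed, suppose that message sums $y$ and $y'$ reach distinct targets $p_i$ and $p_{i'}$ in this sense. Then $\|(y-y')-(p_i-p_{i'})\|<1/2$. Restricting to group $i$ puts $p$ at distance less than $1/2$ from $\mathcal F_{2\tau-2}$, a contradiction.

**The function.** Draw $u_1,\dots,u_K$ independently and uniformly from $\{p_1,\dots,p_N\}$. For $w=(w^1,\dots,w^K)$, put $D_i(w)=\|w^i-u_i\|$ and $D_0=0$. Fix smooth nonincreasing functions $\psi,\varphi:[0,\infty)\to[0,\infty)$ such that

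- $\psi=1$ on $[0,1/8]$ and $\psi=0$ on $[1/4,\infty)$;
- $\varphi$ is constant near 0, $\varphi'\le-2$ on $[1/8,2]$, and $\varphi=0$ on $[3,\infty)$.

For $0\le j\le K$, define
$$F_j(w)=\tfrac12\|w\|^2-\sum_{i=1}^j\psi(D_{i-1}(w))\,\varphi(D_i(w)).$$
Summand $i$ has zero gradient wherever $D_{i-1}\ge1/4$.

The Hessian of $z\mapsto\varphi(\|z\|)$ has eigenvalues $\varphi''(\|z\|)$ and $\varphi'(\|z\|)/\|z\|$, and likewise for $\psi$. So an absolute constant $C_0\ge1$ bounds the value, gradient norm and Hessian norm of every summand. Summands whose indices have the same parity involve disjoint blocks. Therefore $F_K$ is $3C_0$-smooth, and $F_K(0)-\inf F_K\le C_0K$.

We also have
$$D_K(w)\ge\tfrac14\quad\Longrightarrow\quad\|\nabla F_K(w)\|\ge1. \tag{9}$$
To see this, take the least $j$ with $D_j>1/8$, so that $\psi(D_{j-1})=1$. Differentiate along the unit vector $(w^j-u_j)/D_j$ in block $j$. The quadratic term contributes at least $D_j-1$, and summand $j$ contributes $-\varphi'(D_j)$. Summand $j+1$, if present, contributes a nonnegative amount. The total is at least 1, both when $D_j\le2$ and when $D_j>2$.

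Set $a=2\epsilon$ and
$$K=\Big\lfloor\frac{L\Delta}{3C_0^2a^2}\Big\rfloor\ge2,\qquad f(w)=\frac{3C_0a^2}L\,F_K\Big(\frac{Lw}{3C_0a}\Big).$$
Then $f$ satisfies Assumption 4.1, and its gradient is $a\nabla F_K$ at the rescaled point. Formats are scale invariant, so we may work in the units of $F_K$, with $\sigma$ replaced by $\sigma/a$.

**The oracle.** Let $J_j(w)$ be the largest $i\in\{0,\dots,j\}$ with $D_i(w)<1/4$. Put $1/\pi=1+(\rho+\sigma^2/a^2)/C_0^2$, and let $\xi$ be Bernoulli with mean $\pi$. Define
$$g^{(j)}(w)=\nabla F_J(w)+\frac\xi\pi\big(\nabla F_j(w)-\nabla F_J(w)\big),\qquad J=J_j(w).$$
This depends on the targets only through $u_1,\dots,u_j$.

The actual stochastic gradient is $g^{(K)}$, which is unbiased. If $J=K$, it has no noise. If $J<K$, only summand $J+1$ contributes to the difference, and (9) applies. The variance is then at most
$$C_0^2(1/\pi-1)=\rho+\sigma^2/a^2\le\rho\|\nabla F_K\|^2+\sigma^2/a^2.$$
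Let $\mathcal U(g)=(1+\kappa)\xi'g$, where $\xi'$ is an independent Bernoulli variable with mean $1/(1+\kappa)$. Assumption 4.2 now holds.

Draw these coins for all times $t\ge0$, and call $t$ *lucky* if $\xi_t=\xi_t'=1$. Each time is lucky with probability $\pi/(1+\kappa)\le4C_0^2/V$. Let $t_1$ be the first lucky time, and let $t_{j+1}$ be the first lucky time at or after $t_j+\tau$.

**Coupling.** Fix the coins and the method's seed. Let *run $j$* be the execution with oracle $\mathcal U(g^{(j)})$, so that run $K$ is the actual execution.

Let $\mathcal B$ be the event that, for some $j\ge1$, the target $u_j$ is accessible from block $j$ of one of the $T$ query points or of the output of run $j-1$. That run is independent of $u_j$, and each point makes at most one target accessible. Hence
$$\Pr(\mathcal B)\le K(T+1)/N=1/4.$$

Outside $\mathcal B$, we claim that for all $t<T$ and $1\le j\le K$:

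1. If $t<t_j+\tau$, then $D_j(\tilde w_t)\ge1/4$ in run $K$.
2. If $t<t_j$, then runs $K$ and $j-1$ receive the same observation at time $t$.

We use induction on $t$. For claim 1, put $t'=\min\{t,t_j\}$. By claim 2 at earlier times, $\tilde w_{t'}$ is a query point of run $j-1$. The point $\tilde w_t$ differs from it by at most $\tau-1$ messages. Since $\mathcal B$ does not occur, claim 1 follows.

For claim 2, the two runs query the same point at time $t$. Claim 1 gives $D_i\ge1/4$ there for all $i\ge j$, so $J_K=J_{j-1}$. If $t$ is not lucky, the observations therefore agree. If $t$ is lucky, then $t<t_j$ forces $j\ge2$ and $t<t_{j-1}+\tau$. Claim 1 then gives $D_{j-1}\ge1/4$ as well. Thus $\nabla F_K=\nabla F_{j-1}$ at this point, and the observations again agree.

**Conclusion.** Suppose that $t_K\ge T$ and $\mathcal B$ does not occur. Then the actual output equals that of run $K-1$, so $D_K(\hat w)\ge1/4$. By (9), the gradient of $f$ at the output has norm at least $2\epsilon$.

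We always have $t_K\ge(K-1)\tau$. Also, $t_K<T$ requires $K$ lucky times before $T$. By Markov's inequality, this has probability at most $4C_0^2T/(KV)$. So whenever
$$T\le\max\Big\{(K-1)\tau,\ \frac{KV}{16C_0^2}\Big\},$$
we have $\Pr(t_K<T)\le1/4$, and therefore $\mathbb E\|\nabla f(\hat w)\|^2\ge2\epsilon^2$. The same inequality holds for some fixed choice of the targets. The displayed maximum is $\Omega((\mu+V)L\Delta/\epsilon^2)$, and the dimension is $KNG=4K^2(T+1)G$. ∎

### A.4 Proof of Theorem 4.3

**Lemma A.2.** *The scales (3) satisfy $b_{m+1}=(4q\sqrt m)^m$. For every $x\in[1,b_{m+1})$, the integers (4) satisfy*
$$x/6\le\sum_\omega s_\omega z_\omega\le4x/3.$$

*Proof.* The formula for $b_{m+1}$ follows from $\sum_i|S_i|=\frac m2\log m$.

Let $x\in[b_i,b_{i+1})$, and write $\hat z_l=\frac1m\sum_\omega z_\omega\chi_l(\omega)$. Then
$$\sum_\omega s_\omega z_\omega=\sum_l2^{|S_l|}b_l\hat z_l.$$
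We have $\hat z_i=j2^{-|S_i|}$, and $|\hat z_l|\le q$ for all $l$. For $l>i$, the set $S_l$ is not contained in $S_i$. Since $z$ depends only on $\omega_{S_i}$, this gives $\hat z_l=0$. Therefore
$$\Big|\sum_\omega s_\omega z_\omega-jb_i\Big|\le\sum_{l<i}N_lb_l=\frac14\sum_{l=2}^ib_l\le\frac{b_i}3\le\frac{jb_i}3.$$
Finally, the choice of $j$ gives $x/4\le jb_i\le x$. ∎

**Upper bounds.** Suppose that, for a symmetric codebook containing 0, some $m$ scales represent every $x\in[1,\Gamma)$ with relative error at most $5/6$. Suppose also that $\Gamma\ge6\sqrt G$.

Rescale a nonzero $v\in\mathbb R^G$ so that $\|v\|_\infty=\Gamma/2$. Encode the coordinates of magnitude at least 1, and send zero for the rest. The squared error is at most
$$\tfrac{25}{36}\|v\|^2+G\le\tfrac{29}{36}\|v\|^2.$$
Seven successive applications to the residual leave relative error at most $(29/36)^{7/2}<1/2$. Hence the depth is at most $7m$.

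Put $X=\log(6\sqrt G)$. For $\mathrm{INT}k$, Lemma A.2 gives $\Gamma=(4q\sqrt m)^m$. Since $4q\ge2^k$, it suffices that
$$m\big(k+\tfrac12\log m\big)\ge X. \tag{10}$$
This holds if $m\ge X/k$. For $X\ge2$, it also holds if $m\ge4X/\log X$, because then $m\ge\sqrt X$. So for every $X>0$, the least power of two satisfying (10) is
$$O\Big(1+\frac X{k+\log(2+X)}\Big).$$
This proves the first upper bound.

For the second, put $\Gamma_0=(4\sqrt m)^m$ and use the codebook $\{0\}\cup\{\pm\Gamma_0^i:0\le i<q\}$, which has $2^k-1$ elements. Given $x\in[\Gamma_0^i,\Gamma_0^{i+1})$, encode $x/\Gamma_0^i$ by the ternary case of Lemma A.2, and multiply its symbols by $\Gamma_0^i$. This gives $\Gamma=\Gamma_0^q$. It now suffices that $m(2+\frac12\log m)\ge X/q$. This is (10) with $(k,X)$ replaced by $(2,X/q)$. Since $X/q=\Theta(\Lambda)$, we can take $m=O(1+\Lambda/\log(2+\Lambda))$.

**Lower bounds.** Depth is at least 1, so we may assume $G\ge16$. Put $\ell=\lfloor\frac14\log G\rfloor$ and $h=\lceil\ell/2\rceil$. Then $\frac1{16}\log G\le h\le\log G$.

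Define a unit vector $p\in\mathbb R^G$ with levels $l=0,\dots,\ell-1$. Level $l$ consists of $16^l$ coordinates equal to $4^{-l}/\sqrt\ell$, and the remaining coordinates are zero. Each level has squared norm $1/\ell$.

Let $\mu=\mu(\mathcal F_C)$. Applying the definition of depth three times gives
$$y=\sum_{t=1}^{3\mu}s_tz_t,\qquad z_t\in C^G,\qquad \|y-p\|\le\tfrac18.$$
A level on which every coordinate has relative error above $1/3$ contributes more than $1/(9\ell)$ to $\|y-p\|^2$. There are at most $9\ell/64$ such levels. We can therefore choose $h$ coordinates, from distinct levels, with $\frac23p_j\le y_j\le\frac43p_j$.

Ordered by level, these values $y_j$ are positive, and each is at most half of the previous one. Their $2^h$ subset sums are thus distinct. On the other hand, the sum over a subset $A$ of these coordinates equals
$$\sum_{t=1}^{3\mu}s_t\sum_{j\in A}z_{t,j}.$$
Let $M$ be the number of values taken by sums of at most $h$ elements of $C$, with repetition allowed. We conclude that $2^h\le M^{3\mu}$.

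For $\mathrm{INT}k$, we have $M\le2qh+1\le2^kh$. Hence
$$\mu\ge\frac{\log G}{48(k+\log\log G)}.$$
For any codebook with at most $2^k$ elements, counting multisets gives $M\le\binom{h+2^k}{2^k}\le\big(e(1+\Lambda)\big)^{2^k}$. Hence
$$\mu\ge\frac{\Lambda}{48\log\big(e(1+\Lambda)\big)}.$$
This proves Theorem 4.3. ∎

**Proof of Remark 4.2.** The claim is trivial for $G<16$. Otherwise, take $p$ as above and any $y=sz\in\mathrm{INT}k$ with $s>0$. We bound the gain $\|p\|^2-\|p-y\|^2$ level by level.

- Coordinates with $p_j<s/2$ contribute at most zero.
- At most $1+k/2$ levels have $s/2\le p_j\le qs$, and each contributes at most $1/\ell$.
- A level with $p_j>qs$ contributes at most $2qs/(\ell p_j)$. These terms form a geometric series with sum at most $8/(3\ell)$.

The gain is thus at most $(k+8)/(2\ell)$ for every message. Taking expectations gives $\delta'\le(k+8)/(2\ell)$ for every $\delta'$-approximate compressor with values in $\mathrm{INT}k$. ∎
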